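\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{note}[theorem]{Note}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ctr}{\mathit{ctr}}
\newcommand{\cpc}{\mathit{cpc}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Adaptive Bidding for Proportional Representation in Realized Clicks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An employer who advertises a job online may want each demographic group to receive a prescribed share of the clicks. Livni Navon, Peale, Reingold and Shen gave an autobidder that approximately meets such constraints, together with a budget, in expectation. The clicks that actually occur are another matter: over $n$ auctions, a group can fall short by order $\sqrt n$ clicks even if the underlying linear program is solved exactly. We show that click feedback removes the dependence on $n$. We assume that prices and click-through rates are known, clicks are independent, the arrival order is arbitrary but fixed, and each click is observed before the next auction. For any family of groups in which each individual belongs to at most $\Delta$ groups, we give an efficient strategy whose expected utility is $1-\delta$ times the optimum of the linear program and whose realized shortfall for each group is $O(\sqrt\Delta/\delta)$ clicks in root mean square. This bound is optimal up to a constant factor for small $\delta$, even against strategies that know all clicks in advance. More generally, $\sqrt\Delta$ can be replaced by the factorization norm of the group membership matrix. Controlling all groups simultaneously costs a factor logarithmic in their number, and this factor is necessary when $\Delta$ is bounded. The main tool is a method for balancing vectors online with coins that can only be slightly biased.
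\end{abstract}

\section{Introduction}

A recruiting campaign is judged by the applicants it attracts. If an employer commits to reaching men and women in equal numbers, the commitment will be checked by counting the people who responded to the ad. An automated bidder does not control this count. It decides which auctions to win, and the users decide whether to click.

Livni Navon, Peale, Reingold and Shen~\cite{LPRS} proposed that advertisers pursue proportional representation through their bids, leaving the auction unchanged. They describe the advertiser's problem by a linear program with a budget constraint and one representation constraint per group. Their main theorem (Theorem~1 of~\cite{LPRS}) computes winning probabilities whose expected utility is within $\delta\mathcal V$ of the optimum and which violate each constraint $c$, in expectation, by at most $\delta V_c$. Here $\mathcal V$ bounds the objective and $V_c$ bounds the possible violation of $c$. Both typically grow linearly with the number $n$ of auctions.

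A general linear programming solver removes these errors in the expectations. It does not remove the random fluctuation of the clicks, which is of order $\sqrt n$. When the constraints can be given enough slack, concentration takes care of this fluctuation, and the randomized rounding in~\cite{LPRS} works in this way. Exact parity constraints have no slack, however, and scaling down the campaign does not create any.

In this paper we strengthen the guarantee of~\cite{LPRS} so that it applies to realized clicks, with an error that does not depend on $n$ and without any slack assumption. The bidder gives up a $\delta$ fraction of its planned clicks and uses this reserve to correct the fluctuations it has seen so far. We add one assumption to the model: the bidder learns whether its ads were clicked. An advertiser who pays per click receives this information, and we prove that without it the $\sqrt n$ error is unavoidable.

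\subsection{Contributions}

\paragraph*{A Bidding Strategy with Error Independent of the Campaign Size}
Let $\Gamma$ be the factorization norm of the group membership matrix. It is at most $\sqrt\Delta$ when everyone belongs to at most $\Delta$ groups. With known click-through rates and click feedback, our strategy has expected utility $(1-\delta)\OPT$, satisfies every constraint in expectation, and leaves each group short by $O(\Gamma/\delta)$ realized clicks in root mean square. With a different setting of one parameter, the expected largest shortfall over the family $G$ of groups is $O(\Gamma\log(2|G|)/\delta)$. The realized spend and utility are controlled as well (Theorem~\ref{thm:main}).

\paragraph*{Online Rounding Through Random Clicks}
The strategy is a general rounding procedure. It follows any fixed fractional plan, scaled by $1-\delta$, in every direction and at every time. The error depends on neither the dimension, the horizon, nor the smallest click-through rate (Theorem~\ref{thm:track}).

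\paragraph*{Matching Lower Bounds}
For small $\delta$, the bound $\sqrt\Delta/\delta$ per group is optimal in the worst case, and so is the bound $\log|G|/\delta$ for the worst of $|G|$ disjoint groups. Both lower bounds apply to bidders who know the clicks in advance (Theorem~\ref{thm:lower}). For bidders who must follow the plan at all times without seeing future arrivals, $\Gamma/\delta$ is the optimal order for \emph{every} system of groups (Theorem~\ref{thm:every}).

\section{Related Work}

\subsection{Autobidding and Linear Programming}

The model of~\cite{LPRS} builds on the autobidding framework of Aggarwal et al.~\cite{ABM}. Parity goals for bidders were considered earlier by Nasr and Tschantz~\cite{NT} and Celli et al.~\cite{CCKS}. The linear program can be approximated with first-order methods~\cite{JT}, or solved exactly in polynomial time. These methods concern expected clicks, and we use a solver as a black box.

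For realized outcomes, \cite{LPRS} gives two rounding procedures. The randomized one needs a substantial share of the clicks to come from individuals in no constrained group. The deterministic one needs all click-through rates to equal one, and its error is $2^{|G|}$ for intersecting groups. Online algorithms for long-term constraints~\cite{YNW,CCMRG} use less advance information than we do, and their bounds on the cumulative violation are of order $\sqrt n$ or larger. Freund et al.~\cite{FLPSW} study ex-post group fairness in a dynamic assignment problem.

\subsection{Discrepancy and Bounded Control}

When every ad that is shown is clicked, rounding a fractional plan is a discrepancy problem; see~\cite{BN} for a survey. Alweiss, Liu and Sawhney~\cite{ALS} introduced the self-balancing walk, which biases each sign in proportion to the inner product of the new vector with the current error. Using a small gain keeps this bias small with high probability, but a union bound over the steps makes the error grow with $\log n$. Kulkarni, Reis and Rothvoss~\cite{KRR} obtained prefix sums with constant subgaussian norm, and Aden-Ali~\cite{AA} did so in linear time. Altschuler and Tikhomirov~\cite{AT} gave stronger bounds for sparse vectors. In these three works the algorithm chooses each sign freely, whereas a bidder cannot force a click.

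The closest work concerns thinning. Dwivedi et al.~\cite{DFGR} obtain discrepancy polylogarithmic in $n$ by rejecting a small fraction of a stream of uniform random points. Smirnov and Vershynin~\cite{SV} keep a walk with unit steps and fair random signs inside a cube of side $O(1/\delta)$ by discarding a $\delta$ fraction of its steps. They also show that $1/\delta$ is necessary in one dimension. Their argument uses the symmetry of the steps, and a discarded step leaves the walk in place. Clicks are not symmetric, and a skipped auction adds to our error because its planned clicks go missing.

Our construction borrows several ideas. Its linear update is that of~\cite{ALS}. Writing one step as a sum of coupled steps with simple marginal laws is the idea behind~\cite{AA}, although our coupling is different. Rounding by repeated halving is classical~\cite{LSV}. Combinations of saturated linear controllers go back to Teel~\cite{Teel}, and Ramponi et al.~\cite{RCMHL} use bounded controls to keep a fixed noisy linear system bounded in mean square. The new ingredient here is a cascade of saturated controllers whose error is bounded for arbitrary sequences of directions, uniformly in the dimension and the horizon.

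\section{Motivation}

A simple campaign shows both why expectations are not enough and how feedback helps.

\begin{example}
There are two disjoint groups of $n/2$ individuals, and each should receive half of the clicks. Everyone has value one and clicks with probability $1/2$, and the budget is not binding. The optimal solution of the linear program wins every auction and meets both constraints exactly in expectation. The two realized click counts nevertheless differ by order $\sqrt n$.

Now let the bidder stop bidding on a group once that group has produced $(1-\delta)n/4$ clicks, which we take to be an integer. This loses at most a $\delta$ fraction of the utility, plus the amounts by which the groups miss their quotas. Let $R\sim\Bin(n/2,1/2)$ count the members of a group who would click. Since $(y-b)_+\le y^2/(4b)$ for $b>0$, the expected amount by which the group misses its quota is
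\[
\E\,(n/4-R-\delta n/4)_+\le\frac{n/8}{\delta n}=\frac1{8\delta}.
\]
The imbalance no longer grows with $n$.
\end{example}

Quotas work poorly for intersecting groups. Closing one group also turns away members of groups that are still short. One can instead set a quota for each membership pattern, but then the errors accumulate over as many as $2^{|G|}$ patterns, and a pattern may contain a single individual. We need a rule that corrects the error left by one individual using later individuals with different memberships.

\section{Autobidder with Constraints on Realized Clicks}

\subsection{Setup}

There are $n\ge2$ queries. Query $i$ has a value $v_i\ge0$, a cost per click $\cpc_i\ge0$ and a click-through rate $\ctr_i\in(0,1]$, all known to the advertiser. Let $v_{\max}$ and $c_{\max}$ be positive upper bounds on the values and the costs. Each group $g\in G$ is a nonempty set of queries with a target share $\mu_g\in[0,1]$, and $g_i\in\{0,1\}$ indicates whether $i\in g$. The relaxed ad allocation linear program of~\cite{LPRS} is
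\begin{equation}\label{lp}
\begin{array}{ll}
\text{maximize}&\sum_i x_i\,\ctr_i\,v_i\\[2pt]
\text{subject to}&\sum_i x_i\,\ctr_i\,\cpc_i\le B,\\[2pt]
&\sum_i x_i\,\ctr_i\,(\mu_g-g_i)\le0\quad\text{for all }g\in G,\\[2pt]
&x\in[0,1]^n.
\end{array}
\end{equation}
We denote its value by $\OPT$.

The queries arrive in the order $1,\dots,n$, which is arbitrary but fixed before the campaign. Individual $i$ would click if $r_i=1$, where the $r_i\sim\mathrm{Ber}(\ctr_i)$ are independent. The bidder either wins the auction by bidding $\cpc_i$ (we write $y_i=1$) or abstains ($y_i=0$). The realized click is $X_i=y_ir_i$. A \emph{strategy} chooses $y_i$ using the instance, its own randomness and $X_1,\dots,X_{i-1}$. The \emph{shortfall} of group $g$ is the number of clicks by which it misses its share:
\[
S_g=\Big(\mu_g\sum_iX_i-\sum_{i\in g}X_i\Big)_+ .
\]

We write $|\cdot|$ for the Euclidean norm of a vector, $|\cdot|_1$ for its $\ell_1$ norm, and $\|Z\|_s=(\E|Z|^s)^{1/s}$ for a random variable $Z$. The \emph{factorization norm} $\Gamma$ of the membership matrix, often denoted $\gamma_2$, is the least number for which there are vectors $\alpha_i$ and $\beta_g$ with
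\begin{equation}\label{eq:factor}
\ip{\alpha_i}{\beta_g}=g_i,\qquad|\alpha_i|\le1,\qquad|\beta_g|\le\Gamma .
\end{equation}
It depends only on which membership patterns occur. If every query lies in at most $\Delta$ groups, then
\[
1\le\Gamma\le\sqrt\Delta .
\]
For the upper bound, take $\alpha_i=(g_i)_{g\in G}/\sqrt\Delta$ and let $\beta_g$ be $\sqrt\Delta$ times the $g$th standard basis vector. In running times, an arithmetic operation on reals or a uniform random sample has unit cost.

\subsection{The Guarantee for Realized Clicks}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $x$ be an optimal solution of~\eqref{lp}, and let $\delta\in(0,1/2]$ and $s\ge2$. There is a strategy that wins each query $i$ with probability exactly $(1-\delta)x_i$. In particular, its expected utility is $(1-\delta)\OPT$ and it satisfies every constraint in expectation. Its realized clicks satisfy
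\begin{align}
\|S_g\|_s&\le Cs\,\Gamma/\delta\qquad\text{for every }g\in G,\label{eq:main-rep}\\
\Big\|\Big(\sum_iX_i\,\cpc_i-(1-\delta)B\Big)_+\Big\|_s&\le Cs\,c_{\max}/\delta,\label{eq:main-budget}\\
\Big\|\sum_iX_iv_i-(1-\delta)\OPT\Big\|_s&\le Cs\,v_{\max}/\delta.\label{eq:main-utility}
\end{align}
With $\sqrt\Delta$ in place of $\Gamma$, and given $x$, the strategy takes $O(|G|\log^2n)$ time to initialize and $O(\Delta\log^2n)$ time per query.
\end{theorem}

The winning probabilities of this strategy satisfy the conclusion of Theorem~1 of~\cite{LPRS}. In addition, the error $\delta V_g$ in the expected clicks of a group is replaced by an error $O(\Gamma/\delta)$ in its realized clicks, by taking $s=2$.

\begin{note}\label{note:all}
The parameter $s$ sets the confidence level. If $s=2+\ln((|G|+2)/\phi)$, then by Markov's inequality, with probability at least $1-\phi$ all $|G|+2$ random variables in \eqref{eq:main-rep}--\eqref{eq:main-utility} are at most $e$ times their bounds in absolute value. If $s=2+\ln|G|$, then
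\[
\E\max_gS_g\le\Big(\sum_g\E S_g^s\Big)^{1/s}=O\big(\Gamma\log(2|G|)/\delta\big).
\]
\end{note}

We derive Theorem~\ref{thm:main} from a statement about vectors, in which $a_i$ encodes the contribution of a click on query $i$ to the objective and to all constraints.

\begin{theorem}\label{thm:track}
Fix $x\in[0,1]^n$, vectors $a_1,\dots,a_n$ of Euclidean norm at most one, $\delta\in(0,1/2]$ and $s\ge2$. Algorithm~\ref{alg:bid} wins each query $i$ with probability exactly $(1-\delta)x_i$. For every $t\le n$ and every fixed vector $\theta$,
\[
\Big\|\sum_{i\le t}\big(X_i-(1-\delta)x_i\,\ctr_i\big)\ip{a_i}{\theta}\Big\|_s\le\frac{4033\,s\,|\theta|}{\delta}.
\]
The algorithm reads $(x_i,\ctr_i,a_i)$ only when query $i$ arrives. It then performs $O(\log^2n)$ scalar operations, inner products with $a_i$, and additions of multiples of $a_i$.
\end{theorem}

We have not tried to optimize constants. The next two subsections describe the algorithm, and the proofs are in Appendix~\ref{app:upper}.

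\subsection{Balancing with Slightly Biased Coins}

We start with a control problem. At step $i$, a noise term $\xi_i$ moves the error by $\xi_ia_i$. Before seeing $\xi_i$, we may choose a small correction $u_i$, which moves it by $-u_ia_i$. A natural choice is to make $u_i$ proportional to the inner product of $a_i$ with the current error. Over a long horizon this rule will occasionally ask for a larger correction than we can supply. When it does, we supply what we can and treat the remainder as noise for a second controller with a smaller gain. The second controller passes its own remainder to a third, and so on.

Formally, fix a bias limit $\eta\in(0,1/2]$ and let $K=\lceil\log_2n\rceil$. For $k=1,\dots,K$, define a threshold and a gain by
\[
\eta_k=\frac{\eta}{3\cdot2^k},\qquad\lambda_k=\frac{\eta_k^2}{2^{k+2}s}.
\]
Let $\psi_k$ be the odd function with derivative $\psi_k'(t)=\min\{1,(|t|/\eta_k-1)_+\}$. It is continuously differentiable and $1$-Lipschitz, it vanishes on $[-\eta_k,\eta_k]$, and $|t-\psi_k(t)|\le3\eta_k/2$ for all $t$.

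A \emph{cascade} has states $z^1,\dots,z^K$, initially zero. At step $i$ it computes
\begin{equation}\label{eq:request}
d_i^k=\lambda_k\ip{a_i}{z_{i-1}^k},\qquad e_i^{k+1}=\psi_k(d_i^k),\qquad u_i=\sum_{k=1}^K\big(d_i^k-e_i^{k+1}\big).
\end{equation}
Here $d_i^k$ is the correction requested by level $k$, and $e_i^{k+1}$ is the part that is passed on. The cascade then receives the input $e_i^1=\xi_i$ and sets
\begin{equation}\label{eq:update}
z_i^k=z_{i-1}^k+(e_i^k-d_i^k)\,a_i\qquad(k=1,\dots,K).
\end{equation}
The correction $u_i$ depends only on $a_1,\dots,a_i$ and $\xi_1,\dots,\xi_{i-1}$, and $|u_i|\le\sum_k3\eta_k/2\le\eta/2$.

\begin{lemma}\label{lem:cascade}
Run a cascade on a fixed sequence of at most $n$ vectors of norm at most one, with independent inputs $\xi_i$ uniform on $[-1/2,1/2]$. Then $\E u_i=0$ for every $i$, and for all $t$ and $\theta$,
\[
\Big\|\sum_{i\le t}(\xi_i-u_i)\ip{a_i}{\theta}\Big\|_s\le\frac{42\,s\,|\theta|}{\eta}.
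\]
\end{lemma}

The reason is that the input to each level is an odd, $1$-Lipschitz function of the whole noise sequence. The gains decrease exponentially in $k$, but the probability that level $k$ passes anything on at a given step decreases doubly exponentially. A Poincar\'e inequality turns this into a summable bound on the states, with no union bound over time.

The noise of a biased coin does not fit Lemma~\ref{lem:cascade} directly, because its law depends on the bias and hence on the past. We get around this by writing it as the difference of two uniform random variables. Each of them feeds its own cascade. We call the resulting pair of cascades a \emph{balancer}.

\begin{algorithm}[ht]
\caption{One step of a balancer with bias limit $\eta$}\label{alg:bal}
\KwIn{a vector $a_i$ and a nominal probability $p_i\in[\eta,1-\eta]$}
\textbf{Quote} (does not change the state):\\
\Indp
compute the corrections $u_i,u_i'$ of the two cascades by~\eqref{eq:request}\;
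$q_i\gets p_i-u_i-u_i'$\;
\Indm
\textbf{Update}, given $U_i\in[0,1)$:\\
\Indp
$Y_i\gets\mathbf 1[U_i\ge1-q_i]$ and $U_i'\gets U_i+q_i-Y_i$\;
apply~\eqref{eq:update} to the two cascades, with inputs $\xi_i=U_i-\frac12$ and $\xi_i'=\frac12-U_i'$\;
\Return $Y_i$\;
\Indm
\end{algorithm}

\begin{lemma}\label{lem:bal}
A balancer always has $|q_i-p_i|\le\eta$. Run it on a fixed sequence of at most $n$ pairs $(a_i,p_i)$ with $|a_i|\le1$ and $p_i\in[\eta,1-\eta]$, using independent $U_i$ uniform on $[0,1)$. Then $\E Y_i=p_i$, and for all $t$ and $\theta$,
\[
\Big\|\sum_{i\le t}(Y_i-p_i)\ip{a_i}{\theta}\Big\|_s\le\frac{84\,s\,|\theta|}{\eta}.
\]
\end{lemma}

\subsection{From Coins to Clicks}

Let $m_i=(1-\delta)x_i\,\ctr_i$ be the target click probability of query $i$. The reserve available for corrections is $\delta x_i\,\ctr_i$, which may be tiny. A single balancer would therefore have an error that depends on the smallest click probability. We instead represent a rare click as a run of successes of nearly fair coins, each with its own balancer.

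There are $K+1$ \emph{stages}. Stage $j\le K$ is a balancer with bias limit
\[
\varepsilon_j=\frac{\delta}{16}\Big(\frac34\Big)^{j-1}.
\]
Stage $K+1$ is an ordinary coin: it quotes $q=p$ and returns $\mathbf 1[U\ge1-q]$. Query $i$ enters at stage $\ell_i$, defined as the least $j\le K$ with $2^{j-1}m_i\ge1/4$, or as $K+1$ if there is no such $j$. Its nominal probabilities are
\[
p_i^{\ell_i}=2^{\ell_i-1}m_i,\qquad p_i^j=\tfrac12\quad(j<\ell_i),
\]
and their product is $m_i$. The query moves through stages $\ell_i,\ell_i-1,\dots,1$ until some stage returns zero, and a click corresponds to passing all of them.

The bidder cannot toss these coins itself, since the user decides whether there is a click. It therefore bids so that a click has the same probability as passing every stage. Afterwards it samples the coins conditionally on what the user did.

\begin{algorithm}[ht]
\caption{Bidding on query $i$}\label{alg:bid}
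obtain the quote $q_i^j$ of stage $j$ for $(a_i,p_i^j)$, for each $j\le\ell_i$\;
$Q_i\gets\prod_{j\le\ell_i}q_i^j$ and $\mathcal B_i\gets\prod_{j\le\ell_i}[1-q_i^j,1)$\;
bid $\cpc_i$ with probability $Q_i/\ctr_i$, and otherwise abstain\;
observe $X_i$\;
draw $(U_i^j)_{j\le\ell_i}$ uniformly from $\mathcal B_i$ if $X_i=1$, and from $[0,1)^{\ell_i}\setminus\mathcal B_i$ if $X_i=0$\;
\For{$j=\ell_i$ down to $1$}{
update stage $j$ with $U_i^j$, obtaining $Y_i^j$\;
\lIf{$Y_i^j=0$}{exit the loop}
}
\end{algorithm}

We show in the proof that $Q_i\le x_i\,\ctr_i$, so the bidding probability is valid. An error at stage $j$ affects the clicks with weight only $2^{1-j}$. This is why we can afford bias limits that decrease geometrically.

\subsection{Extension to Delayed Clicks and Hard Budgets}

Suppose that $X_i$ is only guaranteed to be known before query $i+\tau$. We run $\tau$ independent copies of Algorithm~\ref{alg:bid}, one for each residue of $i$ modulo $\tau$. Their errors in Theorem~\ref{thm:track} are independent and have mean zero. For $s=2$, the error bounds of Theorems~\ref{thm:main} and~\ref{thm:track} therefore hold with an extra factor $\sqrt\tau$.

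An advertiser who must never overspend can stop bidding when less than $c_{\max}$ of the budget remains. If $\delta B\ge(1+eCs/\delta)\,c_{\max}$, then~\eqref{eq:main-budget} and Markov's inequality show that this rule is triggered with probability at most $e^{-s}$.

\section{Lower Bounds}

In this section every query has $\ctr_i=1/2$ and $v_i=\cpc_i=1$, and $B=n$. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following hold for every $\delta\in(0,c]$. Each statement concerns bidders with expected utility at least $(1-\delta)\OPT$.
\begin{enumerate}
\item[(a)] For every even $n$, there is an instance with $n$ queries and two disjoint groups on which every bidder whose decisions are independent of $r$ has $\max_g\E S_g\ge c\sqrt n$.
\item[(b)] For every integer $\Delta\ge1$, there is an instance with each query in at most $\Delta$ groups on which every bidder has $\max_g\E S_g\ge c\sqrt\Delta/\delta$.
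\item[(c)] For every $m\ge2$, there is an instance with $m$ disjoint groups on which every bidder has $\E\max_gS_g\ge c\log m/\delta$.
\end{enumerate}
Parts (b) and (c) hold even if the bidder is told $r_1,\dots,r_n$ in advance.
\end{theorem}

Part~(a) applies to any solver followed by any rounding procedure that ignores the clicks. Part~(b) matches Theorem~\ref{thm:main} with $s=2$, and part~(c) matches Note~\ref{note:all} when $\Delta$ is bounded.

These are worst-case statements. The next theorem shows that $\Gamma$ is the right parameter for each system of groups separately, if the plan has to be followed throughout the campaign.

\begin{theorem}\label{thm:every}
Let $A$ be a nonzero $0/1$ matrix with factorization norm $\Gamma$, whose rows are groups and whose columns are the possible membership patterns. Let $\delta\in(0,1/8]$, and let $n$ be sufficiently large in terms of $A$ and $\delta$. Consider a strategy that learns the pattern of a query only when it arrives. Suppose that, for every sequence of $n$ patterns, it wins each query with probability at least $1-\delta$ and satisfies
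\[
\Big\|\sum_{i\le t}\Big(X_i-\frac{1-\delta}2\Big)g_i\Big\|_2\le\mathcal E\qquad\text{for all $g$ and all $t\le n$}.
\]
Then $\mathcal E\ge\Gamma/(256\,\delta)$.
\end{theorem}

Algorithm~\ref{alg:bid}, run with $x_i=1$, $a_i=\alpha_i$ and $s=2$, is such a strategy with $\mathcal E=O(\Gamma/\delta)$.

\section{Discussion}

With click feedback, the realized error in representation is governed by how the groups overlap and by how much utility the advertiser gives up. The size of the campaign does not enter, even for exact parity constraints. Our improvement concerns the guarantee of the bidding strategy, and we make no new claim about the time needed to solve~\eqref{lp}.

One gap remains. For the expected largest shortfall over all groups, our upper bound is $O(\sqrt\Delta\log(2|G|)/\delta)$, while our lower bounds give $\sqrt\Delta/\delta$ and $\log|G|/\delta$ separately. We do not know whether their sum can be achieved. Our analysis also relies on knowing the click-through rates exactly and on an arrival order that does not react to the campaign. It would be useful to know how much of the guarantee survives when the rates must be learned while bidding.

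\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

We use the Maurey--Pisier inequality~\cite{Pisier}: if $Z$ is a standard Gaussian vector in $\R^n$, $F$ is continuously differentiable and Lipschitz, and $r\ge1$, then
\[
\|F(Z)-\E F(Z)\|_r\le\frac\pi2\,\|Z_1\|_r\,\big\|\,|\nabla F(Z)|\,\big\|_r .
\]
Let $\Phi$ be the standard normal distribution function. The vector with coordinates $\xi_i=\Phi(Z_i)-1/2$ is uniform on $[-1/2,1/2]^n$. We have $\Phi'\le1/\sqrt{2\pi}<2/\pi$, and $\|Z_1\|_r\le\sqrt r$ for $r\ge2$. An odd function of $\xi$ has mean zero. Hence every odd, continuously differentiable $f\colon\R^n\to\R$ satisfies
\begin{equation}\label{eq:poincare}
\|f(\xi)\|_r\le\sqrt r\,\big\|\,|\nabla f(\xi)|\,\big\|_r\qquad(r\ge2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
Appending zero vectors, we may assume that the sequence has length $n$. We view all quantities as functions of $\xi\in\R^n$, and write $e^k=(e_i^k)_{i\le n}$ and $d^k=(d_i^k)_{i\le n}$.

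\emph{Step 1: each level is a contraction.}
Since $\lambda_k|a_i|^2\le1$, equations \eqref{eq:request} and~\eqref{eq:update} give
\[
\lambda_k|z_i^k|^2-\lambda_k|z_{i-1}^k|^2
=2d_i^k(e_i^k-d_i^k)+\lambda_k|a_i|^2(e_i^k-d_i^k)^2
\le(e_i^k)^2-(d_i^k)^2 .
\]
Summing over $i\le t$,
\[
\lambda_k|z_t^k|^2+\sum_{i\le t}(d_i^k)^2\le|e^k|^2 .
\]
This holds for an arbitrary input sequence $e^k$, and level $k$ acts linearly on its input. So the linear map $e^k\mapsto d^k$ has operator norm at most $1$, and the linear map $e^k\mapsto z_t^k$ has operator norm at most $\lambda_k^{-1/2}$.

We have $e^1=\xi$, and $e^{k+1}$ is obtained by applying $\psi_k$ to each coordinate of $d^k$. By induction on $k$, both $e^k$ and $d^k$ are odd, continuously differentiable, $1$-Lipschitz functions of $\xi$. Moreover, each single coordinate $d_i^k=\lambda_k\ip{a_i}{z_{i-1}^k}$ is $\sqrt{\lambda_k}$-Lipschitz. The correction $u_i$ is also odd, so $\E u_i=0$.

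\emph{Step 2: the states add up to the error.}
For $\xi\in[-1/2,1/2]^n$ we have $|d_i^K|\le\sqrt{\lambda_K}\,|\xi|\le\sqrt{\lambda_Kn}\le\eta_K$, because $2^K\ge n$. Thus $e^{K+1}=0$, and $\sum_{k\le K}(e_i^k-d_i^k)=\xi_i-u_i$. Therefore
\begin{equation}\label{eq:sum}
\sum_{i\le t}(\xi_i-u_i)\,a_i=\sum_{k=1}^Kz_t^k .
\end{equation}

\emph{Step 3: a level rarely exceeds its threshold.}
Apply~\eqref{eq:poincare} to $d_i^k$ with $r=2^ks$. This gives $\|d_i^k\|_r\le\sqrt{r\lambda_k}=\eta_k/2$. By Markov's inequality,
\begin{equation}\label{eq:rare}
\Pr\big[\,|d_i^k|>\eta_k\,\big]\le2^{-2^ks}.
\end{equation}

\emph{Step 4: the states are small.}
Let $f_k=\ip{z_t^k}{\theta}$. By Step~1, $f_k=\sum_ib_ie_i^k$ for a nonrandom vector $b$, depending on $k$, $t$ and $\theta$, with $|b|\le|\theta|/\sqrt{\lambda_k}$. For $k=1$ we have $|\nabla f_1|=|b|$.

For $k\ge2$ we have $f_k=\sum_ib_i\psi_{k-1}(d_i^{k-1})$. The Jacobian of $\xi\mapsto d^{k-1}$ has operator norm at most one, so the chain rule gives
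\[
|\nabla f_k|^2\le\sum_ib_i^2\,\psi_{k-1}'(d_i^{k-1})^2
\le\sum_ib_i^2\,\mathbf 1\big[\,|d_i^{k-1}|>\eta_{k-1}\big].
\]
By the triangle inequality for $\|\cdot\|_{s/2}$ and~\eqref{eq:rare},
\[
\big\|\,|\nabla f_k|\,\big\|_s^2\le|b|^2\big(2^{-2^{k-1}s}\big)^{2/s},
\qquad\text{that is,}\qquad
\big\|\,|\nabla f_k|\,\big\|_s\le2^{-2^{k-1}}|b| .
\]
Each $f_k$ is odd, and $\sqrt{s/\lambda_k}=6\cdot2^{3k/2}s/\eta$. Applying~\eqref{eq:poincare} with $r=s$,
\[
\sum_{k=1}^K\|f_k\|_s\le\frac{6s|\theta|}{\eta}\Big(2^{3/2}+\sum_{k\ge2}2^{3k/2-2^{k-1}}\Big)\le\frac{42\,s|\theta|}{\eta},
\]
since the bracket equals $2^{3/2}+2+2^{1/2}+2^{-2}+2^{-17/2}+\dots<7$. The lemma follows from~\eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
Both corrections are at most $\eta/2$ in absolute value. Hence $|q_i-p_i|\le\eta$ and $q_i\in[0,1]$.

The quote $q_i$ is a function of $U_1,\dots,U_{i-1}$, and $U_i'$ equals $U_i+q_i$ modulo one. So $U_i'$ is uniform on $[0,1)$ conditionally on $U_1,\dots,U_{i-1}$. These variables determine $U_1',\dots,U_{i-1}'$. It follows that the $U_i'$ are independent and uniform. Thus each of the sequences $(\xi_i)$ and $(\xi_i')$, taken on its own, satisfies the hypothesis of Lemma~\ref{lem:cascade}.

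The corrections of each cascade depend only on its own inputs and on the fixed vectors. Since $Y_i-q_i=U_i-U_i'=\xi_i+\xi_i'$, we have
\[
Y_i-p_i=(\xi_i-u_i)+(\xi_i'-u_i').
\]
The remaining claims follow from Lemma~\ref{lem:cascade}, linearity of expectation and the triangle inequality. No independence between the two cascades is needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
\emph{The algorithm is well defined.}
If $\ell_i=1$, then $p_i^{\ell_i}=m_i\le1-\delta$. If $\ell_i>1$, then $p_i^{\ell_i}<1/2$ by the choice of $\ell_i$. So every nominal probability at a stage $j\le K$ lies in $[1/4,1-\delta]\subseteq[\varepsilon_j,1-\varepsilon_j]$. At such a stage $q_i^j\le p_i^j+\varepsilon_j\le(1+4\varepsilon_j)p_i^j$. Since $\sum_j4\varepsilon_j\le\delta$,
\[
Q_i\le e^\delta m_i=e^\delta(1-\delta)\,x_i\,\ctr_i\le x_i\,\ctr_i .
\]
Hence $Q_i/\ctr_i\in[0,1]$.

\emph{The sampled variables are independent.}
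Conditionally on everything that happened before query $i$, we have $X_i=1$ with probability $Q_i$, which is the volume of $\mathcal B_i$. The vector $(U_i^j)_{j\le\ell_i}$ is therefore conditionally uniform on $[0,1)^{\ell_i}$. The $\ell_i$ are not random, so all the variables $U_i^j$ are independent and uniform. By construction, $X_i=1$ if and only if query $i$ passes all of its stages.

\emph{The error splits over the stages.}
Let $I_j$ be the set of queries for which stage $j$ is updated. We claim that
\begin{equation}\label{eq:telescope}
X_i-m_i=\sum_{j\,:\,i\in I_j}2^{1-j}\,(Y_i^j-p_i^j).
\end{equation}
For $j=\ell_i$ we have $2^{1-j}p_i^j=m_i$. If $j<\ell_i$ and $i\in I_j$, then $Y_i^{j+1}=1$, and so $2^{1-j}p_i^j=2^{-j}Y_i^{j+1}$. The sum therefore telescopes to $2^{1-h}Y_i^h-m_i$, where $h$ is the last stage updated for query $i$. Either $Y_i^h=X_i=0$, or $h=1$ and $Y_i^h=X_i=1$. This proves~\eqref{eq:telescope}.

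\emph{Each stage sees a fixed sequence.}
Quoting does not change the state of a stage. By downward induction on $j$, the set $I_j$ is therefore determined by the variables $U_i^l$ with $l>j$ and $i\le n$. Condition on all of these variables. For $j\le K$, stage $j$ is then a balancer run on the fixed sequence $(a_i,p_i^j)_{i\in I_j}$ with independent uniform variables. Applying Lemma~\ref{lem:bal} and averaging over the conditioning gives
\[
\E\big[\mathbf 1[i\in I_j]\,(Y_i^j-p_i^j)\big]=0,
\qquad
\Big\|\sum_{i\in I_j,\ i\le t}(Y_i^j-p_i^j)\ip{a_i}{\theta}\Big\|_s\le\frac{84\,s|\theta|}{\varepsilon_j}.
\]
The first identity also holds for the ordinary coin at stage $K+1$. By~\eqref{eq:telescope}, $\E X_i=m_i$. Since $\E X_i=\ctr_i\Pr[y_i=1]$, query $i$ is won with probability $(1-\delta)x_i$.

Stage $K+1$ contributes at most $2^{-K}n|\theta|\le|\theta|$ to the error. The total is at most
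\[
|\theta|+\sum_{j\ge1}2^{1-j}\,\frac{84\,s|\theta|}{\varepsilon_j}
=|\theta|+\frac{1344\,s|\theta|}{\delta}\sum_{j\ge1}\Big(\frac23\Big)^{j-1}
\le\frac{4033\,s|\theta|}{\delta}.
\]

\emph{Running time.}
There are $2K^2$ levels in total, and each needs a constant number of operations per query. To sample from the complement of $\mathcal B_i$, choose the stage $j$ at which the query fails with probability proportional to $(1-q_i^j)\prod_{l=j+1}^{\ell_i}q_i^l$. Then sample each coordinate from its corresponding interval. This takes $O(K)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take vectors as in~\eqref{eq:factor}, and run Algorithm~\ref{alg:bid} on $x$ with
\[
a_i=\tfrac12\big(\alpha_i,\ 1,\ \cpc_i/c_{\max},\ v_i/v_{\max}\big).
\]
These vectors have norm at most one. For $\theta=2(-\beta_g,\mu_g,0,0)$ we have $\ip{a_i}{\theta}=\mu_g-g_i$ and $|\theta|\le2\sqrt{\Gamma^2+1}\le3\Gamma$. Feasibility of $x$ gives $\sum_im_i(\mu_g-g_i)\le0$, so
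\[
S_g\le\Big|\sum_i(X_i-m_i)\ip{a_i}{\theta}\Big| .
\]
Theorem~\ref{thm:track} now gives~\eqref{eq:main-rep}. We also have $\sum_im_i\,\cpc_i\le(1-\delta)B$ and $\sum_im_iv_i=(1-\delta)\OPT$. The choices $\theta=(0,0,2c_{\max},0)$ and $\theta=(0,0,0,2v_{\max})$ give \eqref{eq:main-budget} and~\eqref{eq:main-utility} in the same way.

For the explicit factorization with norm $\sqrt\Delta$, each $a_i$ has $|G|+3$ coordinates, of which at most $\Delta+3$ are nonzero. This gives the stated running time.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

If $R\sim\Bin(L,1/2)$, then for every real $b$,
\begin{equation}\label{eq:bin}
\E|R-b|\ge\E|R-L/2|\ge\sqrt L/4 .
\end{equation}
The first inequality holds by symmetry. For the second, $W=2R-L$ has $\E W^2=L$ and $\E W^4\le3L^2$, so H\"older's inequality gives $\E|W|\ge\sqrt{L/3}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
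We assume $\delta\le10^{-8}$. In all three instances the vector $x=(1,\dots,1)$ is feasible, so $\OPT=n/2$. The assumption on the utility says that
\begin{equation}\label{eq:lost}
\E\sum_i(r_i-X_i)\le\delta n/2,
\end{equation}
and every term of this sum is nonnegative.

\emph{Part (a).}
Take two disjoint groups of size $n/2$ with targets $1/2$. If $N_1$ and $N_2$ are their click counts, their shortfalls add up to $|N_1-N_2|/2$. Let $W$ be the set of queries won. It is independent of $r$, so $\E|W|\ge(1-\delta)n\ge n/2$. Given $W$, the difference $N_1-N_2$ is a shifted $\Bin(|W|,1/2)$ variable. By~\eqref{eq:bin},
\[
\E|N_1-N_2|\ge\frac{\E\sqrt{|W|}}4\ge\frac{\E|W|}{4\sqrt n}\ge\frac{\sqrt n}8 .
\]
So one of the groups has $\E S_g\ge\sqrt n/32$.

\emph{Part (b).}
Let $m$ be the largest power of two with $m\le\Delta$, and let $H$ be an $m\times m$ Hadamard matrix, so that $O=H/\sqrt m$ is orthogonal. Let $L=\lceil(10^{-4}/\delta)^2\rceil$. For each $(\tau,\sigma)\in[m]\times\{\pm1\}$, create a cell of $L$ queries. For each row $h$ of $H$, create two groups with targets $1/2$: the union of the cells with $\sigma H_{h\tau}=1$, and its complement. Each group contains half of the $n=2mL$ queries, and each query lies in $m$ groups.

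Let $R_\tau$ be the sum of the $r_i$ over cell $(\tau,+1)$ minus their sum over cell $(\tau,-1)$. Define $N_\tau$ in the same way from the $X_i$. Using~\eqref{eq:lost} for the second relation, we have
\[
\sum_gS_g=\tfrac12|HN|_1=\tfrac{\sqrt m}2\,|ON|_1,\qquad\E|R-N|_1\le\delta mL .
\]
We claim that $\E|ON|_1>\delta mL$. Since there are $2m$ groups and $m>\Delta/2$, the claim implies
\[
\max_g\E S_g\ge\frac{\sqrt m\,\delta L}4=\Omega\big(\sqrt\Delta/\delta\big).
\]

Suppose the claim is false, and put $\rho=4\delta L$. By Markov's inequality, with probability at least $1/2$ both $R-N$ and $ON$ have $\ell_1$ norm at most $\rho m$. Let
\[
\Lambda=\{z\in\rho\,\mathbb Z^m:|z|_1\le\rho m\},\qquad\text{so that}\qquad|\Lambda|\le2^m\tbinom{2m}m\le8^m .
\]
Rounding coordinates toward zero shows that any vector of $\ell_1$ norm at most $\rho m$ is within Euclidean distance $\rho\sqrt m$ of $\Lambda$. Now $R=(R-N)+O^\top(ON)$. So with probability at least $1/2$, $R$ is within distance $2\rho\sqrt m$ of the set $\Lambda+O^\top\Lambda$, which has at most $64^m$ points.

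The variables $R_\tau+L$ are independent with law $\Bin(2L,1/2)$, whose atoms have mass at most $1/\sqrt L$. For every real $b$ we have $\sum_{k\in\mathbb Z}e^{-(k-b)^2/(4\rho^2)}\le1+2\sqrt\pi\rho\le1+4\rho$. Hence, for every fixed $w\in\R^m$,
\[
\Pr\big[\,|R-w|\le2\rho\sqrt m\,\big]
\le e^m\prod_\tau\E\,e^{-(R_\tau-w_\tau)^2/(4\rho^2)}
\le\Big(\frac{e(1+4\rho)}{\sqrt L}\Big)^m .
\]
A union bound gives
\[
\tfrac12\le\Big(64e\big(L^{-1/2}+16\,\delta\sqrt L\big)\Big)^m .
\]
But $L^{-1/2}\le10^{-4}$ and $\delta\sqrt L\le1.01\cdot10^{-4}$, so the right side is at most $0.3^m$. This contradiction proves the claim.

\emph{Part (c).}
Let $b=\lfloor\log_2m\rfloor$, and choose an odd integer $L$ with $1/(32\delta)\le\sqrt L\le1/(16\delta)$. Take $m$ disjoint groups with targets $1/m$, each made of $b$ blocks of $L$ queries. Let $R_g=\sum_{i\in g}r_i$. For any group $g^*$, possibly chosen at random,
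\[
\max_gS_g\ge\frac1m\sum_iX_i-R_{g^*}.
\]

Call a block \emph{low} if the sum of its $r_i$ is less than $L/2$. The blocks are low independently with probability $1/2$. By symmetry, the set of low blocks is independent of the absolute deviations of the block sums from $L/2$. These deviations have a common mean $\kappa\ge\sqrt L/4$.

With probability $1-(1-2^{-b})^m\ge1-1/e$, some group has only low blocks. Let $g^*$ be the first such group, or the first group if there is none. Then
\[
\E R_{g^*}\le\frac{bL}2-\Big(1-\frac1e\Big)b\kappa+\frac1e\,b\kappa\le\frac{bL}2-\frac{b\sqrt L}{16}.
\]
Since $\E\sum_iX_i\ge(1-\delta)mbL/2$,
\[
\E\max_gS_g\ge b\Big(\frac{\sqrt L}{16}-\frac{\delta L}2\Big)\ge\frac{b\sqrt L}{32}\ge\frac b{1024\,\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
We use the dual formula for the factorization norm~\cite{LSS}: $\Gamma$ is the maximum, over probability vectors $\pi$ on the rows and $\nu$ on the columns, of the sum of the singular values of $\operatorname{diag}(\sqrt\pi)\,A\,\operatorname{diag}(\sqrt\nu)$. Fix a maximizer and discard the columns with $\nu_\tau=0$. Let $b_\tau$ be column $\tau$ of $\operatorname{diag}(\sqrt\pi)A$, and let $\Sigma=\sum_\tau\nu_\tau b_\tau b_\tau^\top$. Then $\Gamma=\tr\Sigma^{1/2}$.

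We work in the span of the $b_\tau$, where $\Sigma$ is invertible, and set $M=\Sigma^{-1/2}$. The derivative of $\tr\Sigma^{1/2}$ with respect to $\nu_\tau$ is $b_\tau^\top Mb_\tau/2$. By the maximality of $\nu$, it is the same for all remaining $\tau$. Since $\sum_\tau\nu_\tau b_\tau^\top Mb_\tau=\tr(M\Sigma)=\Gamma$, we get
\begin{equation}\label{eq:equal}
b_\tau^\top Mb_\tau=\Gamma\qquad\text{for every }\tau .
\end{equation}

Choose an integer $L$ with $1/(8\delta)\le\sqrt L\le1/(4\delta)$, and let $T=\lfloor n/L\rfloor$. Present $T$ blocks of $L$ queries, followed by arbitrary queries. All queries in block $t$ have pattern $\tau_t$, where the $\tau_t\sim\nu$ are drawn independently before the campaign. The hypotheses hold for each fixed sequence, so they also hold on average over this random one. Define
\[
Z_t=\sum_{i\text{ in block }t}\Big(X_i-\frac{1-\delta}2\Big),\qquad
w_t=\sum_{j\le t}Z_j\,b_{\tau_j},\qquad
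\sigma_t=\|Z_t\|_2 .
\]
Coordinate $g$ of $w_t$ is $\sqrt{\pi_g}$ times the error of group $g$ after $t$ blocks. Hence $\E|w_t|^2\le\mathcal E^2$.

Each query is won with probability at least $1-\delta$, so $\E(r_i-X_i)\le\delta/2$. With~\eqref{eq:bin}, this gives
\[
\sigma_t\ge\E|Z_t|\ge\frac{\sqrt L}4-\frac{\delta L}2\ge\frac{\sqrt L}8\ge\frac1{64\delta}.
\]
The strategy does not see future patterns, so $\tau_t$ is independent of $w_{t-1}$. Therefore
\[
\E\ip{Mw_{t-1}}{b_{\tau_t}}^2=\E\,w_{t-1}^\top M\Sigma Mw_{t-1}=\E|w_{t-1}|^2\le\mathcal E^2 .
\]
By~\eqref{eq:equal} and the Cauchy--Schwarz inequality,
\[
\E\,w_t^\top Mw_t-\E\,w_{t-1}^\top Mw_{t-1}
=\Gamma\sigma_t^2+2\,\E\big[Z_t\ip{Mw_{t-1}}{b_{\tau_t}}\big]
\ge\Gamma\sigma_t^2-2\sigma_t\mathcal E .
\]

Suppose that $\mathcal E<\Gamma/(256\delta)$. Then $2\mathcal E\le\Gamma\sigma_t/2$, so each increment is at least $\Gamma\sigma_t^2/2\ge\Gamma/(2(64\delta)^2)$. Summing over the blocks,
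\[
\frac{T\,\Gamma}{2(64\delta)^2}\le\E\,w_T^\top Mw_T\le\|M\|_{\mathrm{op}}\,\mathcal E^2\le\frac{\|M\|_{\mathrm{op}}\,\Gamma^2}{(256\delta)^2}.
\]
Thus $T\le\Gamma\|M\|_{\mathrm{op}}/8$. The right side depends only on $A$, so this fails when $n$ is large enough.
\end{proof}

\end{document}
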